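\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{Which Averages of the Hessian Can Replace Convexity?\\
A Trichotomy for Smooth High-Dimensional Problems\\ with Averaged-Out Non-Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Lin, Wibisono and Hu proposed a condition for accelerating non-convex problems: the Hessian, averaged uniformly over the segment from the minimizer to the current point, is positive definite. We ask what happens under any other way of averaging. Suppose that $f$ is $L$-smooth, that the average of its Hessian against a density $\omega$ is at least $\lambda I$ on every such segment, and that $\kappa=L/\lambda$ is large. For randomized first-order methods in unrestricted dimension, we sort all densities into three cases by an explicit criterion. Either minimization needs exponentially many queries in the dimension, or the $\kappa\log(1/\eps)$ queries of gradient descent are optimal up to a factor depending on $\omega$, or $o(\kappa)\log(1/\eps)$ queries suffice. The uniform average belongs to the second case, and it is the weakest hypothesis outside the first. For the average over the last $\delta$-fraction of the segment, we show that the complexity is $\Theta((\sqrt\kappa+\kappa\sqrt\delta)\log(1/\eps))$ with absolute constants. The accelerated rate therefore requires a window of relative length $O(1/\kappa)$.
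\end{abstract}

\section{Introduction}

Momentum reduces the cost of smooth strongly convex minimization from the condition number to its square root, and much work has gone into finding non-convex problems where it does the same. \citet{WLWH22} observed that Heavy Ball (HB) \citep{P64} sees the objective only through the average of its Hessian between the iterate and the minimizer. They call the non-convexity \emph{averaged-out} when this matrix is positive definite, and under further regularity assumptions they state an accelerated rate for HB after a burn-in stage. Their erratum adds a co-diagonalization condition and leaves high-dimensional problems open.

Their hypothesis gives equal weight to all points of the segment. It could be relaxed by putting more weight near the minimizer, or strengthened by putting more near the current point, with strong convexity as the limit. How much can it be relaxed before the problem becomes intractable? How much must it be strengthened before some method beats gradient descent (GD) from the first iteration on? Two definitions are needed to answer these questions.

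\begin{definition}
A \textbf{weight} is a probability density $\omega$ on $[0,1]$ whose support contains $1$. If $f\in C^2(\R^d)$ has the unique global minimizer $w_*$, its \textbf{$\omega$-average Hessian} is
\[
H_f^\omega(w):=\int_0^1\nabla^2f\big(w_*+\theta(w-w_*)\big)\,\omega(\theta)\,d\theta .
\]
The class $\F_\omega(\lambda,L)$ consists of those $f$ with $H_f^\omega(w)\succeq\lambda I$ and $\|\nabla^2f(w)\|\le L$ for every $w$.
\end{definition}

The requirement on the support is a normalization, since dilating $\omega$ does not change the class. The uniform weight gives the average Hessian $H_f$ of \citet{WLWH22}. The \emph{window} $\omega_\delta:=\delta^{-1}\one_{[1-\delta,1]}$ averages over the last $\delta$-fraction of the segment.

\begin{definition}
A weight $\omega$ is a \textbf{factor} if there is a probability measure $\rho$ on $[0,1]$ such that the product of independent samples from $\omega$ and $\rho$ is uniform on $[0,1]$. We call $\rho$ the \textbf{cofactor}. It is unique, because its moments are determined by those of $\omega$.
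\end{definition}

\begin{mdframed}
\begin{theorem}[Informal version of Theorems~\ref{thm:tri} and~\ref{thm:win}]
Let $\kappa=L/\lambda$ be large. The number of queries that the best randomized first-order method needs on $\F_\omega(\lambda,L)$, in high dimension, to reduce the distance to $w_*$ by a factor $\eps\le1/4$ is
\begin{itemize}
\item[(I)] at least exponential in the dimension, if $\omega$ is not a factor;
\item[(II)] $\Theta_\omega(\kappa\log(1/\eps))$, if $\omega$ is a factor and $\supp\rho\ne[0,1]$;
\item[(III)] $o(\kappa)\log(1/\eps)$, if $\omega$ is a factor and $\supp\rho=[0,1]$.
\end{itemize}
For the window $\omega_\delta$ it is $\Theta\big((\sqrt\kappa+\kappa\sqrt\delta)\log(1/\eps)\big)$, uniformly in $\delta\in(0,1]$.
\end{theorem}
\end{mdframed}

These results delimit the averaged-out condition from both sides.
\begin{itemize}
\item No change of weight relaxes it tractably. Every weighted condition either implies the uniform one with the same $\lambda$, or admits exponentially hard functions with a fixed condition number. The latter holds, for example, for every non-uniform weight that is symmetric about the midpoint.
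\item It does not permit global acceleration in high dimension, and neither does a window of any fixed length. The rate $\sqrt\kappa$ is available only when $\delta=O(1/\kappa)$. At $\delta=\kappa^{-1/2}$, the optimal dependence is $\kappa^{3/4}$.
\end{itemize}
The lower bounds for factors come from a chain with long-range couplings. These couplings contribute to the average Hessian but reveal nothing to the oracle.

\section{Preliminaries}

\noindent\textbf{Notations:}
Norms are Euclidean or spectral, $A[v]:=v^\top Av$, and ``smooth'' without a constant means $C^\infty$. The letters $c,C$ denote positive constants that may change from line to line. We fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,1]$ and $S=1$ on $[2,\infty)$. For the building blocks of our hard functions, average Hessians are centered at the origin.

\medskip\noindent\textbf{Definitions:}
A method knows $\omega,\lambda,L,\eps$ and starts at $w_0=0$. It may use randomness, and it queries values and gradients at arbitrary points. Let $\T_\omega(\kappa,\eps;d)$ be the least number of queries with which some method, for every $f\in\F_\omega(\lambda,L)$ on $\R^d$, outputs $\hat w$ with $\|\hat w-w_*\|\le\eps\|w_0-w_*\|$ with probability at least $1/2$. Put $\T_\omega(\kappa,\eps):=\sup_d\T_\omega(\kappa,\eps;d)$.

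If $\omega$ is a factor and $f\in\F_\omega(\lambda,L)$, then
\begin{equation}\label{eq:basic}
H_f(w)=\int H_f^\omega\big(w_*+z(w-w_*)\big)\,\rho(dz)\succeq\lambda I,
\qquad \nabla f(w)=H_f(w)(w-w_*).
\end{equation}
A step of GD with step size $1/L$ then multiplies $w-w_*$ by $I-H_f(w)/L$, as noted by \citet{WLWH22}. Hence
\begin{equation}\label{eq:gd}
\T_\omega(\kappa,\eps)\le\lceil\kappa\log(1/\eps)\rceil\qquad\text{for every factor }\omega .
\end{equation}
Every window is a factor. With $q=1-\delta$, the intervals $[q^{j+1},q^j]$ tile $(0,1]$, so the cofactor of $\omega_\delta$ has mass $\delta q^j$ at $q^j$ for $j=0,1,\dots$.

\subsection{Prior bounds under relaxations of convexity}

\textbf{Prior results 1 (Heavy Ball):}
HB accelerates locally \citep{P64}, also under the Polyak-\L{}ojasiewicz (PL) condition \citep{KW24}. With fixed parameters it does not accelerate globally on smooth strongly convex functions, in dimension two \citep{GTD25} or one \citep{FHDA26}. \citet{O26} obtains acceleration from bounds on higher derivatives and on the initial error. He also reports that Goujaud et al.\ found a sign error in the proof of the HB rate of \citet{WLWH22}; we do not use that rate. These results concern one algorithm, whereas our lower bounds concern all of them.

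\textbf{Prior results 2 (lower bounds for larger classes):}
\citet{YFL23} show that GD is optimal among deterministic methods on smooth PL functions. \citet{GGIM22} show the same under the restricted secant inequality and an upper error bound, without a Lipschitz gradient. These are the closest lower bounds that we know. The PL and secant conditions are scalar inequalities, while an average Hessian must be positive in every direction, so neither result applies to $\F_\omega$. From \citet{YFL23} we borrow geometrically decaying coordinates, and from \citet{CDHS21} the combination of a quadratic chain with a weak non-convex term. Randomized methods are handled by the random rotation argument of \citet{WS16} and \citet{CDHS20}.

\textbf{Prior results 3 (quasar-convexity):}
\citet{HSS20} accelerate functions for which $f(w)-f(w_*)$ is bounded by a multiple of $\langle\nabla f(w),w-w_*\rangle$, and give nearly matching deterministic lower bounds for that class; see also \citet{HADR24}. \citet{WW23} remove the line search using the continuized method of \citet{E21}. Our upper bounds use a discrete form of this method. What we add on this side is the dependence of the multiple on $\omega$.

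\section{Analysis}

Most of the work goes into case (II) and the windows, which share one construction. We first explain the obstacle that it must overcome.

\subsection{Why do prior hard functions fail to be averaged-out?}

The usual hard functions couple each coordinate to its two neighbors, and a query uncovers one coordinate. Let such an $L$-smooth function $F$ have its minimizer at $0$. Take a point $x$ with a stretch of $n$ untouched coordinates, so that on the stretch the $x_i$ are positive and comparable and $\partial_iF(x)=0$. The matrix $H=H_F(x)$ is tridiagonal, and $Hx=\nabla F(x)$. For $v_i=x_i\psi_i$ with $\psi$ supported in the stretch, this gives
\[
H[v]=-\sum_iH_{i,i+1}\,x_ix_{i+1}(\psi_{i+1}-\psi_i)^2 .
\]
A tent-shaped $\psi$ yields $\lambda_{\min}(H)\le CL/n^2$. If $F$ is averaged-out, such a stretch therefore has length $O(\sqrt\kappa)$, as in the convex case.

So distant coordinates must interact. Yet the interaction must not expose an untouched coordinate, whatever the method does with the coordinates it has already found. We arrange for the interaction to take place between the query and the minimizer, where the oracle does not look.

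\subsection{New construction}

Throughout this subsection $\omega$ is a factor. In one dimension, the cofactor lets us prescribe the average Hessian.

\begin{lemma}\label{lem:profile}
For a smooth $m:\R\to\R$, define $\phi_m$ by $\phi_m(0)=0$ and $\phi_m'(r)=r\int m(zr)\,\rho(dz)$. Then $|\phi_m'(r)|\le|r|\sup|m|$ and $|\phi_m''|\le\sup_r|m(r)+rm'(r)|$. Moreover,
\[
\int_0^1\phi_m''(\theta r)\,\omega(\theta)\,d\theta=m(r),
\qquad\text{and for } r\ne0,\qquad
\int_0^1\frac{\phi_m'(\theta r)}{\theta r}\,\omega(\theta)\,d\theta=\bar m(r):=\int_0^1m(tr)\,dt .
\]
\end{lemma}
\begin{proof}
With $k(r)=(rm(r))'$ we have $\phi_m''(r)=\int k(zr)\rho(dz)$. The bounds follow at once. The identities hold because $\theta z$ is uniform and $\int_0^1k(tr)\,dt=m(r)$.
\end{proof}

If $m\ge0$ lives in the gaps of $\supp\rho$, then $\phi_m$ is flat near $r=1$ although $\bar m(1)$ can be positive. Composing such a profile with a smoothed maximum gives the long-range coupling, which we call a \emph{bridge}.

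\begin{lemma}\label{lem:bridge}
Let $\sigma\in(0,1/4]$ and $\tau_0\in(0,1)$. Let $\pi$ be a smooth probability density with compact support in $[\tau_0,\infty)$ and mean at most $(1+\sigma)\tau_0$. Let $m\ge0$ be smooth and vanish on $(-\infty,r_0]$ for some $r_0>0$, and suppose that $\phi_m'=0$ on $[1-2\sigma,1+2\sigma]$. Define
\[
N(a,b):=\int\max\{\tau a,b\}\,\pi(\tau)\,d\tau,\qquad P:=\phi_m\circ N .
\]
Then $P$ is smooth, vanishes near the origin, and has the following properties.
\begin{itemize}
\item[(a)] For some $\eta_0>0$, $P(a,b)=P(a,1)$ for all $a\in\R$ and $|b-1|\le\eta_0$, and $P(a,1)=P(1,1)$ for $|a-1|\le\eta_0$.
\item[(b)] $H_P^\omega\succeq0$ everywhere, and for $a,b>0$,
\[
H_P^\omega(a,b)[(\xi,\xi')]\ \ge\ \bar m\big(N(a,b)\big)\,\frac ba\,\pi\Big(\frac ba\Big)\Big(\xi'-\frac ba\,\xi\Big)^2 .
\]
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:bridge}. Now fix integers $n,D\ge1$ and a number $R_0\ge1$, and put
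\[
s_i:=(2R_0)^{-i/n},\qquad s:=(s_1,\dots,s_D).
\]
For $x\in\R^D$ write $u_i=x_i/s_i$ and $u_0=0$. Given a bridge $P$ and a smooth \emph{link} $B:\R^2\to\R$, our hard function is
\begin{equation}\label{eq:F}
F(x):=\sum_{i=1}^Ds_i^2\Big(B(u_{i-1},u_i)+\sum_{k\ge0:\ 2^k\le\min\{n,i\}}2^{-k/2}P(u_{i-2^k},u_i)\Big).
\end{equation}
The coefficients $2^{-k/2}$ are summable, which keeps $\nabla^2F$ bounded. They also decay slowly enough that, viewed as conductances, they give every interval of at most $n$ indices a bounded effective resistance. This is the familiar mechanism behind the transience of long-range random walks.

To state what this buys, fix a family of disjoint intervals $I\subset(0,\infty)$, called \emph{terraces}, each with $\sup I/\inf I\le R$. Write $a\sim b$ if $a$ and $b$ lie in the same terrace. Bridges will act within a terrace, and links will act when a terrace is left.

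\begin{lemma}\label{lem:hardy}
Let $M\ge1$ be an integer with $R^M\le R_0$. For $u,\xi\in\R^D$, with $u_0=\xi_0=0$, let
\[
e_i(\xi):=\one\{u_{i-1}\not\sim u_i\}\Big((\xi_i-\xi_{i-1})^2+\frac{\xi_i^2}{M^2}\Big)
+\sum_{k\ge0:\ 2^k\le\min\{n,i\}}\frac{\one\{u_{i-2^k}\sim u_i\}}{2^{k/2}}\Big(\xi_i-\frac{u_i}{u_{i-2^k}}\xi_{i-2^k}\Big)^2,
\]
where terms with a zero indicator are omitted. Then
\[
\sum_{i=1}^Ds_i^2\xi_i^2\ \le\ 1600\,R_0^2\;n\min\{M,n\}\sum_{i=1}^Ds_i^2e_i(\xi).
\]
\end{lemma}

The proof is in Appendix~\ref{app:hardy}. The factor $n\min\{M,n\}$ replaces the $n^2$ of the previous subsection, and it does so at every point $u$.

Call $F:\R^D\to\R$ a \emph{chain} if there is $\tau>0$ such that, for each $t\in\{1,\dots,D\}$,
\begin{equation}\label{eq:chain}
F(x)=F(x_1,\dots,x_t,s_{t+1},\dots,s_D)\qquad\text{whenever }|x_i-s_i|<\tau\text{ for all }i\ge t .
\end{equation}

\begin{lemma}\label{lem:inst}
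In each of the two settings below there are $c,C>0$ and $R_0\ge1$ such that, for all $n$ and $D$, the class
$\F_\omega\big(c/(n\min\{M,n\}),\,C\big)$ contains a smooth chain $F$ with minimizer $0$ and $F(0)=0$.
\begin{itemize}
\item[(a)] $\omega$ is a factor with $\supp\rho\neq[0,1]$, and $M=1$. The constants depend only on $\omega$.
\item[(b)] $\omega=\omega_\delta$ with $\delta\le1/2$, and $M=\lceil\delta^{-1/2}\rceil$. The constants are absolute.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:hide}
Fix $n$ and $R_0$. Suppose that for every $D$ the class $\F_\omega(\lambda_0,L_0)$ contains a smooth chain with minimizer $0$ and minimum $0$. Then, with an absolute constant $C$,
\[
\T_\omega(\kappa,\eps)\ \ge\ \frac{n\log(1/\eps)}{3\log(2R_0)}\qquad\text{for all }\kappa\ge CL_0/\lambda_0\text{ and }\eps\le1/4 .
\]
\end{lemma}

These two lemmas are proved in Appendices~\ref{app:inst} and~\ref{app:hide}.

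\subsection{Non-factors and upper bounds}

When $\omega$ is not a factor, a separation argument produces a function in the class that has a spurious local minimum. The true minimizer can be hidden behind it (Appendix~\ref{app:exp}).

\begin{lemma}\label{lem:exp}
If the weight $\omega$ is not a factor, there are $c,\kappa_0>0$ such that $\T_\omega(\kappa,1/4;d)\ge\frac12e^{cd}-1$ for all $\kappa\ge\kappa_0$ and all $d$.
\end{lemma}

For a factor $\omega$, let $\Gamma_\omega(\kappa)$ be the least $\Gamma\ge1$ such that
\[
f(w)-f(w_*)\le\Gamma\,\langle\nabla f(w),w-w_*\rangle\qquad\text{for all }f\in\F_\omega(\lambda,L)\text{ and all }w .
\]
By \eqref{eq:basic}, $\Gamma_\omega(\kappa)\le\kappa$. The next lemma is essentially known \citep{HSS20,WW23}. Appendix~\ref{app:alg} gives a short proof in the form we need, with no additional logarithm.

\begin{lemma}\label{lem:alg}
For every factor $\omega$ and $\eps\le1/4$, we have $\T_\omega(\kappa,\eps)\le C\sqrt{\kappa\,\Gamma_\omega(\kappa)}\,\log(1/\eps)$ with an absolute constant $C$.
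\end{lemma}

\begin{lemma}\label{lem:gamma}
(a) $\Gamma_{\omega_\delta}(\kappa)\le1+\kappa\delta$ for all $\delta\in(0,1]$. (b) If $\omega$ is a factor with $\supp\rho=[0,1]$, then $\Gamma_\omega(\kappa)=o(\kappa)$ as $\kappa\to\infty$.
\end{lemma}

The proof is in Appendix~\ref{app:gamma}.

\subsection{Main theorems}

\begin{theorem}\label{thm:tri}
For every weight $\omega$ there are $c,\kappa_0>0$ such that the following holds for all $\kappa\ge\kappa_0$ and $\eps\in(0,1/4]$.
\begin{itemize}
\item[(I)] If $\omega$ is not a factor, then $\T_\omega(\kappa,\eps;d)\ge\frac12e^{cd}-1$ for every $d$.
\item[(II)] If $\omega$ is a factor and $\supp\rho\ne[0,1]$, then
$c\,\kappa\log(1/\eps)\le\T_\omega(\kappa,\eps)\le\lceil\kappa\log(1/\eps)\rceil$.
\item[(III)] If $\omega$ is a factor and $\supp\rho=[0,1]$, then $\T_\omega(\kappa,\eps)\le g_\omega(\kappa)\log(1/\eps)$ for a function $g_\omega(\kappa)=o(\kappa)$.
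\end{itemize}
\end{theorem}
\begin{proof}
Part (I) is Lemma~\ref{lem:exp}. In part (II), the upper bound is \eqref{eq:gd}. The lower bound follows from Lemmas~\ref{lem:inst}(a) and~\ref{lem:hide} with $n=\lfloor\kappa/\kappa_0\rfloor$, for $\kappa_0$ large enough. Part (III) follows from Lemmas~\ref{lem:alg} and~\ref{lem:gamma}(b).
\end{proof}

\begin{theorem}\label{thm:win}
There are absolute constants $c,C,\kappa_0>0$ such that, for all $\delta\in(0,1]$, $\kappa\ge\kappa_0$ and $\eps\in(0,1/4]$,
\[
c\,(\sqrt\kappa+\kappa\sqrt\delta)\log(1/\eps)\ \le\ \T_{\omega_\delta}(\kappa,\eps)\ \le\ C\,(\sqrt\kappa+\kappa\sqrt\delta)\log(1/\eps).
\]
\end{theorem}
\begin{proof}
The upper bound follows from Lemmas~\ref{lem:alg} and~\ref{lem:gamma}(a).

For $\delta\le1/2$, Lemmas~\ref{lem:inst}(b) and~\ref{lem:hide} give the lower bound $c\,n\log(1/\eps)$ whenever $n\min\{M,n\}\le\kappa/\kappa_0$, for an absolute $\kappa_0$. Take
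$n=\big\lfloor\max\{\kappa/(\kappa_0M),\sqrt{\kappa/\kappa_0}\}\big\rfloor$.

For $\delta\in(1/2,1)$, choose $\delta'\in[1/4,1/2]$ such that $1-\delta$ is an integer power of $q'=1-\delta'$. For $\delta=1$, choose $\delta'=1/2$. In both cases $(1-\delta,1]$ is tiled by intervals $(q'^{\,j+1},q'^{\,j}]$. Hence $\F_{\omega_{\delta'}}(\lambda,L)\subset\F_{\omega_\delta}(\lambda,L)$, and the lower bound for $\delta'$ applies.
\end{proof}

The lower bounds remain valid if the oracle returns derivatives of all orders. For factors, they also cover HB with step sizes and momenta chosen with full knowledge of the function, such as the rule of \citet{WLWH22} based on $\lambda_{\min}(H_f(w_t))$. Indeed, by \eqref{eq:chain}, $T$ steps of HB started at rest from $s$ change only the first $T$ coordinates.

The hard functions have Lipschitz Hessians. In case (II) they depend on $\eps$, so the bound limits the burn-in stage and is consistent with local acceleration. Their Hessians are not diagonal, and we make no claim about the diagonal case. The functions in case (I) are not PL.

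\section{Examples of weights}

\subsection{Example 1}

If $\omega$ is a factor, the means of $\omega$ and $\rho$ have product $1/2$. The mean of $\omega$ is therefore at least $1/2$, with equality only if $\rho$ is the point mass at $1$ and $\omega$ is uniform. Thus \emph{every non-uniform weight with mean at most $1/2$ is in case (I)}. This includes $6\theta(1-\theta)$, and $1+t\cos(2\pi\theta)$ for arbitrarily small $t\ne0$. The uniform weight itself is in case (II).

\subsection{Example 2}

The weights $\omega(\theta)=p\theta^{p-1}$ exhibit all three cases. By Example~1, $0<p<1$ gives case (I) and $p=1$ gives case (II). For $p>1$, comparing moments shows that the cofactor consists of mass $1/p$ at $1$ and mass $1-1/p$ spread uniformly.

For such $p$, fix $f\in\F_\omega(\lambda,L)$ and $x\in\R^d$. Let $\varphi(r)=f(w_*+rx)-f(w_*)$ and $m(r)=H_f^\omega(w_*+rx)[x]\ge0$. By \eqref{eq:basic},
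\[
\varphi'(r)=\frac{r\,m(r)}p+\Big(1-\frac1p\Big)\int_0^rm .
\]
Hence $\varphi(1)\le\int_0^1m\le\frac p{p-1}\varphi'(1)$, so $\Gamma_\omega(\kappa)\le p/(p-1)$. By Lemma~\ref{lem:alg}, $O(\sqrt{\kappa p/(p-1)}\log(1/\eps))$ queries suffice. In this family, the uniform average is the single point between exponential hardness and the accelerated rate.

\subsection{Example 3}

For weights that favor the current point, the criterion can be read off directly.

\begin{proposition}\label{prop:mono}
Every bounded nondecreasing weight is a factor. It is in case (II) if it is constant on some interval $(t,1)$, and in case (III) otherwise.
\end{proposition}
\begin{proof}
Write $*$ for multiplicative convolution and $\mathcal U$ for the uniform law. Let $b=\omega(1^-)$, and let $\nu(dt)=t\,d\omega(t)/b$ on $(0,1)$. For almost every $\theta$ we have $1-\omega(\theta)/b=\int t^{-1}\one_{[0,t]}(\theta)\,\nu(dt)$. So $\mathcal U=\omega/b+\mathcal U*\nu$, and $\nu$ has mass $1-1/b<1$. Iterating shows that $\rho=b^{-1}\sum_{k\ge0}\nu^{*k}$ is the cofactor.

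If $\omega$ is constant on $(t,1)$, then $\rho((t,1))=0$. Otherwise $\supp\nu$ contains points below $1$ and arbitrarily close to it. Their powers lie in $\supp\rho$ and are dense in $[0,1]$.
\end{proof}

We do not determine the exact order for each weight in case (III). However, no better statement holds for that case as a whole.

\begin{proposition}
For every function $g(\kappa)=o(\kappa)$ there are a weight $\omega$ in case (III) and a sequence $\kappa_k\to\infty$ such that $\T_\omega(\kappa_k,\eps)\ge g(\kappa_k)\log(1/\eps)$ for all $\eps\le1/4$.
\end{proposition}
\begin{proof}
Let $\omega^{(1)}$ be uniform. Suppose that $\omega^{(k)}$ is a finite mixture of windows, so that it is in case (II). Choose $\kappa_k\ge k$, larger than its predecessors, such that $\T_{\omega^{(k)}}(\kappa_k/2,\eps)\ge g(\kappa_k)\log(1/\eps)$ for all $\eps\le1/4$. Put $\omega^{(k+1)}=(1-t_k)\omega^{(k)}+t_k\omega_{2^{-k}}$ with $t_k=4^{-k}/\kappa_k$.

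The limit $\omega$ is bounded, nondecreasing, and jumps at every $1-2^{-k}$, so it is in case (III). Since $\|\omega-\omega^{(k)}\|_{L^1}\le1/\kappa_k$, we have $\F_{\omega^{(k)}}(2\lambda,\kappa_k\lambda)\subset\F_\omega(\lambda,\kappa_k\lambda)$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:bridge}}\label{app:bridge}

The function $N$ is convex, positively homogeneous of degree one, nondecreasing in each argument, and at least $b$. It is smooth away from the origin. Since $\phi_m=0$ on $(-\infty,r_0]$, the function $P$ vanishes on the open set $\{N<r_0\}$, which contains the origin. So $P$ is smooth.

(a) Take $\eta_0=\min\{\sigma/2,\,1/\tau_0-1\}$ and let $|b-1|\le\eta_0$. If $\tau_0a>b$, then $N$ does not depend on $b$ near $(a,b)$. If $\tau_0a\le b$, then
\[
b\le N(a,b)\le N(b/\tau_0,b)\le(1+\sigma)b\le1+2\sigma ,
\]
so $\phi_m'(N(a,b))=0$ and $\nabla P(a,b)=0$. Thus $\partial_bP=0$ on the whole strip, and $\partial_aP(a,1)=0$ for $a\le1/\tau_0$.

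(b) Let $u=(a,b)$. If $N(u)\le0$, then $\nabla^2P$ vanishes on the segment from $0$ to $u$. Otherwise homogeneity gives, with $N$ and its derivatives evaluated at $u$,
\begin{equation}\label{eq:hessP}
\nabla^2P(\theta u)=\phi_m''(\theta N)\,\nabla N\nabla N^\top+\frac{\phi_m'(\theta N)}{\theta N}\,N\nabla^2N .
\end{equation}
By Lemma~\ref{lem:profile}, $H_P^\omega(u)=m(N)\nabla N\nabla N^\top+\bar m(N)N\nabla^2N\succeq0$. For $a,b>0$ we have $\partial_b^2N=\pi(b/a)/a$, and $u$ lies in the kernel of $\nabla^2N$. Therefore
\begin{equation}\label{eq:hessN}
\nabla^2N[(\xi,\xi')]=\frac{\pi(b/a)}a\Big(\xi'-\frac ba\xi\Big)^2 .
\end{equation}
The claim follows from $N\ge b$. \qed

\section{Proof of Lemma~\ref{lem:hardy}}\label{app:hardy}

Write $e_i=e_i(\xi)$. Call an index $i\ge1$ a \emph{break} if $u_{i-1}\not\sim u_i$.

\textbf{Step 1 (crossing a terrace).}
Suppose that $0<b-a\le n$ and that $(a,b]$ contains no break. Then $u_a,\dots,u_b$ lie in one terrace. With $E=\sum_{a<i\le b}e_i$, we claim that
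\begin{equation}\label{eq:run}
|\xi_b|\le R\big(|\xi_a|+13\sqrt E\big).
\end{equation}
Put $\zeta_i=\xi_i/u_i$, and let $\zeta_J$ be the mean of $\zeta$ over an interval of indices $J$. If $|J|\ge2^k$ and both $J$ and $J+2^k$ lie in $[a,b]$, then Cauchy--Schwarz and $u_i\ge u_b/R$ give
\begin{equation}\label{eq:shift}
|\zeta_{J+2^k}-\zeta_J|\le\Big(2^{-k}\sum_{i\in J+2^k}\frac{2^{k/2}e_i}{u_i^2}\Big)^{1/2}\le2^{-k/4}\,\frac{R\sqrt E}{u_b}.
\end{equation}
Let $2^K$ be the largest power of two not exceeding $b-a+1$. We move from $\{a\}$ to $\{b\}$ in three phases.
\begin{itemize}
\item Double the interval to the right until it has length $2^K$. The step from length $2^k$ changes the mean by at most half of the bound \eqref{eq:shift}.
\item Shift it to the right by $b-a+1-2^K<2^K$, one binary digit at a time. Each $k$ is used at most once.
\item Repeatedly keep its right half. This is the mirror image of the first phase.
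\end{itemize}
Since $2\sum_{k\ge0}2^{-k/4}<13$, we get $|\zeta_b-\zeta_a|\le13R\sqrt E/u_b$. Multiplying by $u_b$ proves \eqref{eq:run}.

\textbf{Step 2 (crossing few breaks).}
Fix $j$, and put $j'=\max\{j-n,0\}$, $E_j=\sum_{j'<l\le j}e_l$ and $M'=\min\{M,n\}$. Suppose that $j'\le i\le j$ and that $(i,j]$ contains fewer than $M$ breaks. Split $(i,j]$ into single breaks and maximal runs without a break. There are at most $M$ runs, and at most $2M'$ pieces in all. At a break $l$ we have $|\xi_l|\le|\xi_{l-1}|+\sqrt{e_l}$. Combining this with \eqref{eq:run} and applying Cauchy--Schwarz over the pieces,
\begin{equation}\label{eq:few}
|\xi_j|\le R_0\big(|\xi_i|+13\sqrt{2M'E_j}\big).
\end{equation}

\textbf{Step 3 (summation).}
If $(j',j]$ contains fewer than $M$ breaks, apply \eqref{eq:few} with $i=j'$. Otherwise $M'=M$, and one of the last $M$ breaks $i$ in $(j',j]$ has $e_i\le E_j/M$. Then $\xi_i^2\le ME_j$, and we apply \eqref{eq:few} with this $i$. In both cases
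\[
|\xi_j|\le R_0\big(|\xi_{j'}|+20\sqrt{M'E_j}\big).
\]
Multiply by $s_j$ and take the Euclidean norm over $j$. We have $R_0s_j=s_{j-n}/2$ for $j>n$, and $\xi_{j'}=0$ for $j\le n$. Also $\sum_js_j^2E_j\le n\sum_ls_l^2e_l$, because $s$ is decreasing. So $X=(\sum_js_j^2\xi_j^2)^{1/2}$ satisfies
\[
X\le\frac X2+20R_0\Big(nM'\sum_ls_l^2e_l\Big)^{1/2},
\]
which is the claim. \qed

\section{Proof of Lemma~\ref{lem:inst}}\label{app:inst}

\subsection{Common steps}

In both settings, $F$ is given by \eqref{eq:F} and $P$ comes from Lemma~\ref{lem:bridge}. The link $B$ will be smooth, constant near $(1,1)$, and satisfy $B(0)=0$ and $\nabla B(0)=0$. We record four consequences.

First, $F$ is a chain. Suppose that all $u_i$ with $i\ge t$ are close enough to $1$. Resetting those with $i>t$ to $1$ changes no link term, and by Lemma~\ref{lem:bridge}(a) it changes no bridge term.

Second, for a direction $v$ write $\xi_i=v_i/s_i$ and $\xi_0=0$. Then
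\begin{equation}\label{eq:HF}
H_F^\omega(x)[v]=\sum_is_i^2\Big(H_B^\omega(u_{i-1},u_i)[(\xi_{i-1},\xi_i)]+\sum_k2^{-k/2}H_P^\omega(u_{i-2^k},u_i)[(\xi_{i-2^k},\xi_i)]\Big),
\end{equation}
and the same formula holds for the Hessians themselves. We have $s_i^2\xi_l^2\le v_l^2$ for $1\le l\le i$, and $\sum_k2^{-k/2}<4$. Hence $\|\nabla^2F\|\le2\sup\|\nabla^2B\|+8\sup\|\nabla^2P\|$.

Third, $F(0)=0$ and $\nabla F(0)=0$. Once $H_F^\omega$ is shown to be uniformly positive definite, the identities in \eqref{eq:basic} give $\langle\nabla F(x),x\rangle>0$ for $x\ne0$. So $0$ is the unique minimizer.

Fourth, both links contain a term $B_m(a,b):=\int_0^1\phi_m((1-t)a+tb)\,dt$. By Lemma~\ref{lem:profile},
\begin{equation}\label{eq:HB}
H_{B_m}^\omega(a,b)[(\xi,\xi')]=\int_0^1m\big((1-t)a+tb\big)\big((1-t)\xi+t\xi'\big)^2dt .
\end{equation}
To bound this from below we use that, for measurable $Y\subset[0,1]$,
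\begin{equation}\label{eq:remez}
\int_Y\big((1-t)\xi+t\xi'\big)^2dt\ge\frac{|Y|^3}{256}\,(\xi^2+\xi'^2).
\end{equation}
To see \eqref{eq:remez}, let $A=\max\{|\xi|,|\xi'|\}>0$. If the affine function is at most $A|Y|/8$ in modulus somewhere on $[0,1]$, its slope is at least $A/2$ in modulus. So it is that small on a set of measure at most $|Y|/2$.

\subsection{Part (a): a gap in the support}

We have $1\in\supp\rho$, because the support of the uniform law contains $1$. Choose $0<\alpha<\beta<1$ with $[\alpha,\beta]\cap\supp\rho=\emptyset$, and let $\bar\alpha=(\alpha+\beta)/2$. Choose $\sigma\in(0,1/4]$ such that, for $|r-1|\le2\sigma$ and $z\in\supp\rho$,
\begin{equation}\label{eq:gap}
z<\alpha\ \Rightarrow\ 0\le zr<\alpha,\qquad z>\beta\ \Rightarrow\ \beta<zr\le3/2 .
\end{equation}
There is a single terrace, $I=[\bar\alpha,3]$, and $R_0=R=3/\bar\alpha$.

\textbf{The bridge.}
Let $m_1$ be smooth, take values in $[0,1]$, be supported in $[\alpha,\beta]$, and equal $1$ near $\bar\alpha$. By \eqref{eq:gap}, $\phi_{m_1}'=0$ on $[1-2\sigma,1+2\sigma]$. Let $\tau_0=1/(2R)$. Choose $\pi$ positive on $[1/R,R]$, with so much of its mass just above $\tau_0$ that its mean is at most $(1+\sigma)\tau_0$. Let $P$ be the bridge built from $m_1$ and $\pi$.

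Its Hessian is bounded, by \eqref{eq:hessP}, Lemma~\ref{lem:profile} and the homogeneity of $N$. For $a,b\in I$ we have $\bar\alpha\le N(a,b)\le C$, so $\bar m_1(N(a,b))\ge c$. Lemma~\ref{lem:bridge}(b) gives
\begin{equation}\label{eq:Pbound}
H_P^\omega(a,b)[(\xi,\xi')]\ge c\,\Big(\xi'-\frac ba\xi\Big)^2\qquad\text{if }a\sim b .
\end{equation}

\textbf{The link.}
Let $m_2(r)=m_1(r)+S(2|r|-2)$ and $K=\rho([0,\alpha])/\rho([\beta,1])$. Let $m_3$ be smooth with values in $[-K,1]$, equal to $-K$ on $[\beta,3/2]$ and to $1$ outside $I$. For $\eta\in(0,1]$ put
\[
B(a,b):=B_{m_2}(a,b)+\eta\,\phi_{m_3}(b).
\]
By \eqref{eq:gap} and the choice of $K$, both $\phi_{m_2}'$ and $\phi_{m_3}'$ vanish near $1$. So $B$ is constant near $(1,1)$. By Lemma~\ref{lem:profile}, its Hessian is bounded uniformly in $\eta$.

Suppose that exactly one of $a,b$ lies in $I$. Then the segment between them contains $\bar\alpha$ or $3$. The set $\{m_2\ne1\}$ is bounded and has positive distance from these two points, so $m_2=1$ on at least a fixed fraction of the segment. By \eqref{eq:HB} and \eqref{eq:remez}, $H_{B_{m_2}}^\omega(a,b)[(\xi,\xi')]\ge c(\xi^2+\xi'^2)$. For all other $(a,b)$ this form is nonnegative.

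\textbf{The average Hessian.}
Fix $x$ and $v$. Let $\tilde\xi_i=\xi_i\one\{u_i\in I\}$ and $\tilde v_i=s_i\tilde\xi_i$. With $M=1$, the first term of $e_i(\tilde\xi)$ vanishes unless exactly one of $u_{i-1},u_i$ lies in $I$, and then it is at most $2(\xi_{i-1}^2+\xi_i^2)$. The other terms are the same for $\tilde\xi$ and $\xi$. By \eqref{eq:HF}, \eqref{eq:Pbound} and Lemma~\ref{lem:hardy},
\[
H_F^\omega(x)[v]\ \ge\ c\sum_is_i^2e_i(\tilde\xi)+\eta\sum_im_3(u_i)v_i^2\ \ge\ \frac{c'}n\|\tilde v\|^2+\eta\|v\|^2-\eta(K+1)\|\tilde v\|^2 ,
\]
where $c'\in(0,1]$ depends only on $\omega$. The choice $\eta=c'/((K+1)n)$ gives $H_F^\omega(x)[v]\ge\eta\|v\|^2$.

\subsection{Part (b): a window}

All constants in this subsection are absolute. Let $q=1-\delta$ and $h=\log(1/q)$, so that $\delta\le h\le\min\{2\delta,\log2\}$. The cofactor is carried by the points $e^{-jh}$, $j\ge0$. For $r>0$ let $\Delta(r)=\mathrm{dist}(h^{-1}\log r,\mathbb Z)$. This quantity is unchanged when $r$ is multiplied by one of those points.

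Let $J\ge1$ be an integer to be chosen last, and put $r_1=e^{-(J+1/2)h}$. The terraces are
\[
I_j=\{r>0:\ |\log r-jh|\le h/200\},\qquad j\ge-J .
\]
Thus $R=e^{h/100}$, and $R^M\le R_0:=2$.

\textbf{The bridge.}
Let $r_0\le r_1/4$ be an integer power of $q$. Put $m_1(r)=\delta S(5\Delta(r))$ for $r\ge r_0$, and $m_1(r)=0$ for $r\le r_0$. This function is smooth, with $0\le m_1\le\delta$ and $|rm_1'(r)|\le C\delta/h\le C$.

Let $\sigma=h/20$. If $|r-1|\le2\sigma$, then $\Delta(r)\le1/5$, so $\phi_{m_1}'(r)=0$. Fix a smooth density $\pi_0$ supported in $[-1/3,1/3]$ and positive on $[-1/4,1/4]$. Put $\pi(\tau)=\sigma^{-1}\pi_0((\tau-1)/\sigma)$ and $\tau_0=1-\sigma/3$. Lemma~\ref{lem:bridge} applies to $m_1$ and $\pi$. By \eqref{eq:hessP} and \eqref{eq:hessN}, $\|\nabla^2P\|\le C+C\delta/\sigma\le C$.

For $r\ge r_1$, the interval $[r/4,r]$ has logarithmic length at least $2h$. On it, $m_1=\delta$ on one fifth of each logarithmic period. Hence $\bar m_1(r)\ge c\delta$. If $a\sim b$, then $N(a,b)\ge r_1$ and $|b/a-1|\le\sigma/4$, so $\pi(b/a)\ge c/\delta$. The two powers of $\delta$ cancel in Lemma~\ref{lem:bridge}(b), and \eqref{eq:Pbound} holds with an absolute constant.

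\textbf{The link.}
Put $m_2(r)=\delta S(1000\Delta(r))$ for $r\ge r_1$, and $m_2(r)=\delta$ for $r\le r_1$. This function is smooth, with $0\le m_2\le\delta$ and $|rm_2'(r)|\le C$. For $|\log r|\le h/1000$,
\[
\int m_2(zr)\,\rho(dz)=\delta\,\rho([0,r_1])=\delta q^{J+1}=:\eta\le1/4 ,
\]
so $\phi_{m_2-\eta}'$ vanishes near $1$. Define
\[
B(a,b):=B_{m_2-\eta}(a,b)+\tfrac12(a-b)^2\,S\Big(\frac{\|(a,b)-(1,1)\|}{\delta\eta}\Big).
\]
This is constant near $(1,1)$. Since $(a-b)^2$ vanishes to second order at $(1,1)$, we have $\|\nabla^2B\|\le C$.

The second term of $B$ equals $\frac12(a-b)^2$ outside a disc of radius $2\delta\eta$, all of whose points have norm at least $1$. The values $\theta\in[0,1]$ for which $\theta(a,b)$ lies in this disc form an interval of length at most $4\delta\eta$. Its $\omega_\delta$-mass is at most $4\eta$.

For the first term, note that $m_2=\delta$ outside the \emph{cores} $\{r>0:|\log r-jh|<h/500\}$, $j\ge-J$. Each terrace consists of its core and two flanks, and each flank is at least half as long as the core. If $a\not\sim b$, the segment between $a$ and $b$ contains a flank of every core that it meets. So $m_2=\delta$ on at least a third of the segment. By \eqref{eq:HB} and \eqref{eq:remez}, for all $a,b$,
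\[
H_B^\omega(a,b)[(\xi,\xi')]\ \ge\ (\xi'-\xi)^2+c\,\delta\,\one\{a\not\sim b\}\,\xi'^2-C\eta\,(\xi^2+\xi'^2).
\]

\textbf{The average Hessian.}
Since $\delta\ge M^{-2}$, the last bound, \eqref{eq:HF}, \eqref{eq:Pbound} and Lemma~\ref{lem:hardy} give
\[
H_F^\omega(x)[v]\ \ge\ c\sum_is_i^2e_i(\xi)-C\eta\|v\|^2\ \ge\ \Big(\frac{c'}{n\min\{M,n\}}-C\eta\Big)\|v\|^2 .
\]
No constant depends on $J$, and $\eta\to0$ as $J\to\infty$. Choose $J$ so that the second term in the parentheses is at most half of the first. \qed

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

We first make distant queries uninformative. For $r>0$ and a function $G$, define
\[
\widehat G(w):=\Big(1-S\Big(\frac{\|w\|}{2r}\Big)\Big)G(w)+C_1L\,\Psi(w),\qquad\Psi(w):=\int_0^{\|w\|}t\,S(t/r)\,dt .
\]
For $\|w\|\ge4r$, this does not depend on $G$.

\begin{lemma}\label{lem:trunc}
There are absolute constants $C_1,C_2$ such that the following holds for every weight. If $G\in\F_\omega(\lambda,L)$ has minimum $0$ and $\|w_*\|=r$, then $\widehat G\in\F_\omega(\lambda,C_2L)$, with the same minimizer.
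\end{lemma}
\begin{proof}
The Hessian of $\Psi$ is positive semidefinite, bounded by an absolute constant, and equal to the identity for $\|w\|\ge2r$. The function $S(\|w\|/2r)G(w)$ vanishes for $\|w\|\le2r$. Elsewhere $|G(w)|\le2L\|w\|^2$ and $\|\nabla G(w)\|\le2L\|w\|$, so the Hessian of this product has norm at most $C_1L$ for an absolute $C_1$. Hence $\widehat G-G$ is convex, with Hessian $O(L)$. Finally, $\widehat G$ is nonnegative and vanishes only at $w_*$.
\end{proof}

Consider a method that makes $T$ queries $w_1,\dots,w_T$ and outputs $w_{T+1}$. Take $D=T+n$, and let $F$ be the given chain, with $\tau\le s_D/2$ in \eqref{eq:chain}. Put $r=\|s\|$. For a $d\times D$ matrix $U$ with orthonormal columns $U_i$, write $y=U^\top w$ and define
\[
G_U(w):=F(s+y)+\frac{\lambda_1}2\big(\|w\|^2-\|y\|^2\big)+\frac{\lambda_1}2\sum_{i=1}^Dy_i^2\big(1-S(|y_i|/\tau)\big).
\]
The three terms are nonnegative, and they vanish together only at $w_*=-Us$. The first and third depend only on $y$, and the third has Hessian norm at most $C_3\lambda_1$ for an absolute $C_3$. With $\lambda_1=\lambda_0/(1+C_3)$, we get $G_U\in\F_\omega(\lambda_1,2L_0)$. By Lemma~\ref{lem:trunc}, a fixed multiple of $\widehat G_U$ is an admissible input whenever $\kappa\ge CL_0/\lambda_0$.

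Next write $G_U(w)=\frac{\lambda_1}2\|w\|^2+\tilde F(y)$, where $\tilde F(y)=F(s+y)-\frac{\lambda_1}2\sum_iy_i^2S(|y_i|/\tau)$. Let
\[
G_U^t(w):=\frac{\lambda_1}2\|w\|^2+\tilde F(y_1,\dots,y_t,0,\dots,0).
\]
This function depends only on $U_1,\dots,U_t$. By \eqref{eq:chain}, $\widehat{G_U^t}$ and $\widehat G_U$ agree on the open set
\[
\mathcal O_t:=\{w:\|w\|>4r\}\cup\{w:|\langle U_i,w\rangle|<\tau\text{ for all }i\ge t\}.
\]

Draw $U$ uniformly, and fix the random seed of the method. Consider the simulated run in which the $t$-th query is answered using $\widehat{G_U^t}$. In this run, $w_t$ depends only on $U_1,\dots,U_{t-1}$. Given these columns, each $U_i$ with $i\ge t$ is uniform on the unit sphere of a subspace of dimension greater than $d-D$. Chebyshev's inequality and a union bound give
\[
\Pr\big(w_t\notin\mathcal O_t\text{ for some }t\le T+1\big)\le\frac{16\,r^2D^2}{(d-D)\,\tau^2}<\frac12
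\]
for large $d$. Outside this event, induction on $t$ shows that the true run on $\widehat G_U$ equals the simulated run.

In that case, either $\|w_{T+1}-w_*\|\ge3r$, or
\[
\|w_{T+1}-w_*\|^2\ \ge\ \sum_{i=T+1}^{T+n}\frac{s_i^2}4\ =\ \frac{s_T^2}4\sum_{i=1}^ns_i^2\ \ge\ \frac3{16}\,s_T^2\,r^2 .
\]
A method that succeeds with probability at least $1/2$ on every input must therefore have $\frac{\sqrt3}4(2R_0)^{-T/n}\le\eps$. For $\eps\le1/4$ we have $\sqrt3/(4\eps)\ge\eps^{-1/3}$, and the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:exp}}\label{app:exp}

For a function $a$ on $\R$, write $a^\omega(r)=\int_0^1a(\theta r)\,\omega(\theta)\,d\theta$.

\textbf{Step 1 (separation).}
Let $\rho$ range over all probability measures on $[0,1]$. The laws of the products of independent samples from $\omega$ and $\rho$ form a convex, weak-$*$ compact set, and this set does not contain the uniform law. By the Hahn--Banach and Weierstrass theorems, after subtracting a constant, there is a polynomial $a$ with
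\[
\int_0^1a<0<\min_{0\le r\le1}a^\omega(r).
\]
In particular $a(0)>0$. Let $\varphi''=a$ with $\varphi(0)=\varphi'(0)=0$. The infimum $r_0$ of $\{r>0:\varphi'(r)<0\}$ lies in $(0,1)$, and $\varphi>0$ on $(0,r_0]$. Pick $r_1\in(r_0,1)$ with $\varphi'(r_1)<0$ and $\varphi>0$ on $(0,r_1]$. Replacing $a(r)$ by $a(r_1r)$, we may assume that $\varphi>0$ on $(0,1]$ and $\varphi'(1)<0$.

\textbf{Step 2 (extension to the line).}
Choose $\lambda>0$ and $\eta_0\in(0,1)$ with $a\ge\lambda$ on $[-\eta_0,0]$ and $a^\omega\ge\lambda$ on $[0,1+2\eta_0]$. Let $a_{\max}=\max_{[-1,3]}|a|$. Let $p$ be the $\omega$-mass of $[\frac{1+\eta_0}{1+2\eta_0},1]$, which is positive because $1\in\supp\omega$. Fix $A$ with
\[
Ap\ge a_{\max}+\lambda\qquad\text{and}\qquad\varphi(1)>\varphi'(1)^2/(2A).
\]
For $\eta\in(0,\eta_0]$, let $\tilde a$ be a smooth function that equals $a$ on $[0,1]$, equals $A$ outside $(-\eta,1+\eta)$, and lies between $a$ and $A$ elsewhere. Then $\tilde a^\omega\ge\lambda$ on all of $\R$:
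\begin{itemize}
\item for $r\le0$, because $\tilde a\ge\lambda$ there;
\item for $0\le r\le1+2\eta_0$, because $\tilde a\ge a$ there;
\item for larger $r$, because $\tilde a^\omega(r)\ge Ap-a_{\max}$.
\end{itemize}

Let $\tilde\varphi''=\tilde a$ with $\tilde\varphi(0)=\tilde\varphi'(0)=0$. As $\eta\to0$, the values of $\tilde\varphi$ and $\tilde\varphi'$ on $[1,1+\eta]$ tend to $\varphi(1)$ and $\varphi'(1)<0$. For small $\eta$, the choice of $A$ therefore makes $\tilde\varphi$ positive away from $0$. Moreover, there are $r_*>1+\eta$ and $\tau\in(0,r_*/2]$ such that
\[
\tilde\varphi(r)=\tilde\varphi(r_*)+\frac A2(r-r_*)^2\qquad\text{for }r\ge r_*-\tau .
\]

\textbf{Step 3 (hiding).}
For a unit vector $e\in\R^d$, let
\[
G_e(w):=\tilde\varphi\big(r_*+\langle e,w\rangle\big)+\frac A2\big(\|w\|^2-\langle e,w\rangle^2\big).
\]
Then $G_e\in\F_\omega(\lambda,A)$, with minimum $0$ at $w_*=-r_*e$. On the half-space $\langle e,w\rangle>-\tau$ it equals $G_0(w):=\tilde\varphi(r_*)+\frac A2\|w\|^2$. Apply Lemma~\ref{lem:trunc} with $r=r_*$, and put $\kappa_0=C_2A/\lambda$. The functions $\widehat G_e$ and $\widehat G_0$ agree outside the closed set
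\[
\mathcal K_e:=\{w:\ \|w\|\le4r_*,\ \langle e,w\rangle\le-\tau\},
\]
and this set contains every successful output.

Fix the seed, and run the method on $\widehat G_0$. If it succeeds on $\widehat G_e$, then one of the $T$ queries or the output of this run lies in $\mathcal K_e$. For uniform $e$, a unit vector $z$ and $0\le t<1$, the spherical cap bound is $\Pr(\langle e,z\rangle\ge t)\le e^{-dt^2/2}$ \citep{B97}. So the average success probability is at most $(T+1)\exp(-d\tau^2/(32r_*^2))$, and this must be at least $1/2$. \qed

\section{Proof of Lemma~\ref{lem:alg}}\label{app:alg}

\begin{algorithm}[h]
\caption{Momentum with a random coupling point, after \citet{E21} and \citet{WW23}}
\begin{algorithmic}[1]
\STATE Set $\gamma=1/\Gamma_\omega(\kappa)$, $x_0=z_0=w_0$, $A_0=1/L$ and $\Lambda_0=1$.
\FOR{$t=0$ to $T-1$}
\STATE Set $a_t=\sqrt{A_t\Lambda_t/L}$, $A_{t+1}=A_t+\gamma a_t/2$, $\Lambda_{t+1}=\Lambda_t+\lambda a_t$ and $k_t=A_t\Lambda_{t+1}/(a_t\Lambda_t)$.
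\STATE Draw $\vartheta\in[0,1]$ with density $k_t\vartheta^{k_t-1}$. Set $y_t=z_t+\vartheta(x_t-z_t)$ and $g_t=\nabla f(y_t)$.
\STATE Set $x_{t+1}=y_t-g_t/L$ and $z_{t+1}=(\Lambda_tz_t+\lambda a_ty_t-a_tg_t)/\Lambda_{t+1}$.
\ENDFOR
\STATE Output $z_T$.
\end{algorithmic}
\end{algorithm}

The method commutes with translations, so assume $w_*=0$ and $f(0)=0$. By \eqref{eq:basic} and the definition of $\gamma$,
\begin{equation}\label{eq:quasar}
\langle g_t,y_t\rangle\ge\frac\gamma2f(y_t)+\frac\lambda2\|y_t\|^2 .
\end{equation}
Let $\E_t$ denote expectation over the draw in step $t$. Integration by parts in $\vartheta$ gives
$\E_t\langle g_t,y_t-z_t\rangle=k_t\big(f(x_t)-\E_tf(y_t)\big)$. Expanding the square and using convexity of $\|\cdot\|^2$,
\[
\frac{\Lambda_{t+1}}2\|z_{t+1}\|^2\le\frac{\Lambda_t}2\|z_t\|^2+\frac{\lambda a_t}2\|y_t\|^2-a_t\langle g_t,y_t\rangle+\frac{a_t\Lambda_t}{\Lambda_{t+1}}\langle g_t,y_t-z_t\rangle+\frac{a_t^2}{2\Lambda_{t+1}}\|g_t\|^2 .
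\]
Take expectations, and use \eqref{eq:quasar} and $a_t^2/\Lambda_{t+1}\le A_{t+1}/L$. This yields
\[
\E_t\frac{\Lambda_{t+1}}2\|z_{t+1}\|^2\le\frac{\Lambda_t}2\|z_t\|^2+A_tf(x_t)-A_{t+1}\E_t\Big[f(y_t)-\frac{\|g_t\|^2}{2L}\Big].
\]
The bracket is at least $f(x_{t+1})$. So $A_tf(x_t)+\frac{\Lambda_t}2\|z_t\|^2$ is nonincreasing in expectation, and $\E\|z_T\|^2\le2\|w_0\|^2/\Lambda_T$. By Markov's inequality, it suffices to reach $\Lambda_T\ge4/\eps^2$.

Since $\Lambda_t\ge1$, $A_t\ge1/L$ and $\gamma\le1$, we have $\sqrt{A_{t+1}}\ge\sqrt{A_t}+\gamma/(5\sqrt L)$. Hence $A_t\ge\gamma/(2\lambda)$ for $t\ge4\sqrt{\kappa/\gamma}$. For such $t$,
\[
\Lambda_t=1+\frac{2\lambda}\gamma(A_t-A_0)\le\frac{4\lambda}\gamma A_t,
\qquad\text{so}\qquad
\Lambda_{t+1}\ge\Big(1+\frac12\sqrt{\gamma/\kappa}\Big)\Lambda_t .
\]
Thus $T=O(\sqrt{\kappa/\gamma}\,\log(1/\eps))$ steps are enough. \qed

\section{Proof of Lemma~\ref{lem:gamma}}\label{app:gamma}

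Let $f\in\F_\omega(\lambda,L)$ and $x=w-w_*\neq0$. On $[0,1]$ put
\[
a(r)=\frac{\nabla^2f(w_*+rx)[x]}{L\|x\|^2},\qquad b(r)=\int_0^ra .
\]
With the notation of Appendix~\ref{app:exp}, we have $|a|\le1$ and $a^\omega\ge1/\kappa$. By \eqref{eq:basic}, $b(1)\ge1/\kappa$. The ratio to be bounded is $\big(\int_0^1b\big)/b(1)$.

(a) For the window, $a^\omega\ge0$ says that $b(qr)\le b(r)$, where $q=1-\delta$. So $b(q^j)\le b(1)$ for all $j\ge0$. Every $r\in[0,1]$ is within $\delta$ of some $q^j$, and $b$ is $1$-Lipschitz. Hence $b(r)\le b(1)+\delta\le(1+\kappa\delta)\,b(1)$.

(b) Suppose that the claim fails. Then there are $c>0$, $\kappa_k\to\infty$ and functions $a_k,b_k$ as above with $\int_0^1b_k\ge c\,\kappa_kb_k(1)$. This forces $\int_0^1b_k\ge c$ and $b_k(1)\to0$. Pass to a subsequence along which $a_k\to a$ weak-$*$ in $L^\infty[0,1]$, and let $b(r)=\int_0^ra$. Then $\int_0^1b\ge c$ and $b(1)=0$.

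For $r\in(0,1]$, the number $a^\omega(r)$ is the pairing of $a$ with $t\mapsto r^{-1}\omega(t/r)\one\{t\le r\}$. This function lies in $L^1$ and depends continuously on $r$ in that norm. So $a^\omega$ is nonnegative and continuous on $(0,1]$. The cofactor has no atom at $0$, and
\[
b(r)=r\int a^\omega(rz)\,\rho(dz).
\]
At $r=1$, full support of $\rho$ gives $a^\omega=0$ on $(0,1]$. The same identity then gives $b\equiv0$, which contradicts $\int_0^1b\ge c$. \qed

\end{document}
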